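# How Much Reference Does an Audit Need? Sharp Two-Sample Budgets for Routing Dilution in LLM Gateways

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM gateway dilutes its service when it routes a fraction $\epsilon$ of requests to a substitute model. Zhang, Zhang, and Qin (2026) bound the number $m$ of queries needed to detect this in two regimes, assuming the honest tell rate is known. A black-box auditor instead holds $n$ reference responses. We determine the pairs $(n,m)$ at which a distribution-free audit can have false-positive rate $\alpha$ and miss probability $\delta$. The answer is one explicit index built from Gallager's function. It is correct up to a universal constant for every pair of models, every $\epsilon\le 1/2$, and all $\alpha,\delta\le 1/4$. The constant tends to **one** as $\epsilon,\alpha,\delta\to0$, at any relative speeds, uniformly over the models and the ratio $n/m$. The lower bound covers all tests, including those designed for the true models. The upper bound is attained by a rank test that needs only a concave lower bound on the tell curve and withstands adaptive routing.

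## 1 Introduction

A gateway that advertises a model with response law $P$ may serve
$$Q_\epsilon=(1-\epsilon)P+\epsilon R,$$
where $R$ is a cheaper substitute. The IRIS audit of Zhang, Zhang, and Qin (2026) scores each response and calls it a *tell* if its score exceeds a threshold. Their Theorem 1 shows that $\lceil\log(1/\delta)/(\epsilon q)\rceil$ queries suffice when the substitute has tell rate $q$ and the honest tell rate is at most $\alpha/m$. When $\chi^2(R\|P)$ is finite, the budget is instead of order $\epsilon^{-2}$.

This leaves four questions open. (i) The theorem does not charge for reference responses, although certifying an honest rate of $\alpha/m$ takes order $m/\alpha$ of them. (ii) It treats two regimes, not every pair $(P,R)$. (iii) Its lower bound does not grow as $\alpha$ and $\delta$ vanish. (iv) It assumes independent routing to a fixed substitute. We address all four with one theorem.

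**Contributions.**

- **The joint budget, with its leading constant.** An explicit index $\mathcal I(n,m)$ locates the boundary of feasibility at $\mathcal I=1$, with a uniform finite-sample error bound (Theorem 1).
- **An optimal rank audit.** Ranks alone attain this boundary, even if the gateway changes its substitute and routing probability during the audit.
- **A closed form.** Up to universal constants, the index is a truncated Jeffreys divergence (Theorem 2). With a separating tail, it shows that the reference cost is logarithmic in $1/\alpha$ and gives the trade-off between $n$ and $m$ (Corollary 1).

## 2 Related Work

**Auditing dilution.** Besides IRIS, Fang et al. (2026) and Miao et al. (2026) give practical audits for partial routing. Shihab, Akter, and Sharma (2026) study the finite-$\chi^2$ regime for benchmark contamination. For a known null, the dependence on $\epsilon$ belongs to sparse-mixture detection (Ingster 1997; Donoho and Jin 2004; Cai and Wu 2014), and we do not claim those exponents as new.

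**Testing two known laws.** Pensia, Jog, and Loh (2024) determine the sample complexity of simple testing with unequal errors up to constants. Kazemi, Pensia, and Jog (2025) give a Rényi-type formula for the Bayesian version that is tight within a factor of four. Our choice $\rho=b/a$ in Lemma 1 parallels their choice of order. These results give necessary conditions on $n$ and $m$ separately. Section 5 shows that the two conditions together are not sufficient.

**Two-sample testing.** Most powerful permutation tests go back to Lehmann and Stein (1949). Hájek (1974) showed that ranks attain the best Bahadur slope. Error exponents and their refinements appear in Gutman (1989), Grootveld, Chen, and Gandikota (2026), and Harsha, Ravi, and Koch (2026).

Closest to us, Ramdas (2026) attains optimal Bahadur slopes on general spaces and optimal Hoeffding exponents on finite alphabets, for any limiting allocation. His procedures need no description of the alternative. All these exponent results fix the two laws and let the samples grow. In a dilution audit the laws merge as $\epsilon\to0$, and the evidence may lie in a few responses, so a budget requires bounds uniform in the laws.

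**Techniques we borrow.** The index is a Poisson form of Gallager's (1965) function. The lower bound uses the tilting argument of Shannon, Gallager, and Berlekamp (1967), with Sibson's (1969) information center as the null. Testing by predicting random source labels appears in Lhéritier and Cazals (2018). The additional work here is to make the tilting argument uniform and to show that ranks lose nothing to first order.

## 3 Problem Formulation

**Observation model.** The auditor may use $n$ independent reference responses and $m$ suspect responses, and may randomize. An audit is *valid* if it flags with probability at most $\alpha$ whenever all responses are i.i.d. from one law, whatever that law is. It *detects* $(P,R,\epsilon)$ if it flags with probability at least $1-\delta$ under $P^{\otimes n}\otimes Q_\epsilon^{\otimes m}$. Thus a guess about the models may guide the design, but a wrong guess must not cause false accusations.

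**Tell profiles.** Fix a score $s$ before the audit. Give each response $y$ an independent uniform tie-breaker $\zeta$ and set
$$U=P(s>s(y))+\zeta\,P(s=s(y)).$$
Then $U$ is uniform under $P$. The *tell curve* of $(P,R)$ is $u\mapsto\mathbb P_R(U\le u)$, the substitute's tell rate at honest tell rate $u$.

A *profile* is a continuous, concave, nondecreasing function $q:[0,1]\to[0,1]$ with $q(1)=1$. In particular $q(u)\ge u$. Its *canonical pair* has $P$ uniform on $[0,1]$, $R$ with distribution function $q$, and score $s(u)=-u$. This pair has tell curve $q$.

A binary tell score that favors the substitute has a two-piece linear profile. For any $(P,R)$, the likelihood-ratio score has a profile with $q'(U)=dR/dP$ under $P$, and with $q(0)$ equal to the singular mass of $R$.

**Adaptive routing.** In a *$(q,\epsilon)$-gateway*, the $i$th suspect response has conditional law $(1-\epsilon_i)P+\epsilon_iR_i$ given the earlier ones. Here $\epsilon_i\ge\epsilon$, and $(P,R_i)$ has tell curve at least $q$. Both $\epsilon_i$ and $R_i$ may depend on earlier suspect responses. The suspect stream is independent of the reference sample and of the auditor's randomness. The auditor does not know $P$.

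**Notation.** Write
$$a=\log\frac1\alpha,\qquad b=\log\frac1\delta,\qquad L=\min(a,b),\qquad t=\mathrm{TV}(P,Q_\epsilon)\le\epsilon .$$
Put $N=n+m$, $w=m/N$, and $\bar x=1-x$. For $\rho>0$, put $\theta=1/(1+\rho)$. Quantities attached to a profile are those of its canonical pair. The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants unless stated otherwise.

## 4 The Rank Audit

The audit pools the two samples, sorts them by score, and asks whether the source labels follow the pattern that the profile predicts.

### 4.1 Audit-Plan Construction

**Parameters.** If $L<16$, first replace $(\alpha,\delta)$ by $(\alpha^{12},\delta^{12})$. Let $\rho$ attain the supremum in Definition 1 below, and set
$$\Lambda=e^{10\sqrt t},\qquad (n',m',N')=(n,m,N)/\Lambda,\qquad \eta=L^{-1/4}.$$

**Label curve.** Let $G(u)=(1-\epsilon)u+\epsilon q(u)$, with left derivative $G'$. Define $\pi:[0,N']\to[0,1]$ by $\pi=1$ on $[0,m'G(0)]$ and
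$$\pi\big(n'u+m'G(u)\big)=\frac{m'G'(u)}{n'+m'G'(u)},\qquad 0<u\le1 .$$
This function is nonincreasing and has average $w$. Choose $x_0$ with $\pi\ge w$ to its left and $\pi\le w$ to its right. Reading $\pi$ from each end, define for $x\ge0$
$$\pi^+(x)=\begin{cases}\pi(x),&x<x_0,\\ w,&\text{otherwise,}\end{cases}\qquad \pi^-(x)=\begin{cases}\pi(N'-x),&x<N'-x_0,\\ w,&\text{otherwise.}\end{cases}$$

**Envelopes.** A rank locates a response on this curve only approximately, so the plan lists possible locations. Let $d=\lceil\eta b\rceil$ and $M=\lceil6\eta^{-3}\rceil$. Each integer sequence $1\le z_1\le\dots\le z_M\le2M$ defines an *envelope*
$$v_k=\begin{cases}d\,z_{\lceil k/d\rceil},&k\le Md,\\ \max\{dz_M,(1+\eta)k\},&k>Md.\end{cases}$$
There are at most $J=2^{6M}$ pairs of envelopes. This number does not depend on $n$, $m$, $\epsilon$, or $q$.

### 4.2 Audit Execution

The *default decision* is to flag if $\alpha\ge\delta$ and not to flag otherwise. Put $A(x)=x^\theta w^{1-\theta}+\bar x^\theta\bar w^{1-\theta}$.

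**Algorithm 1.**

1. Draw independent $n^\circ\sim\mathrm{Poi}(n')$ and $m^\circ\sim\mathrm{Poi}(m')$. If $n^\circ>n$ or $m^\circ>m$, return the default.
2. Pool $n^\circ$ reference and $m^\circ$ suspect responses. Sort these $K$ responses by decreasing score, breaking ties by increasing $\zeta$. Let $\xi_k=1$ if the $k$th is a suspect response, and $\xi_k=0$ otherwise.
3. Call a pair of envelopes $(v^+,v^-)$ *compatible* if, for each $k\le K$, at least one of $\pi^+(v_k^+)$ and $\pi^-(v^-_{K+1-k})$ equals $w$. For each compatible pair set, with $0^0=1$,
$$\hat\pi_k=\pi^+(v_k^+)+\pi^-(v^-_{K+1-k})-w,\qquad W=\prod_{k=1}^K\frac{(\hat\pi_k/w)^{\theta\xi_k}\,\big((1-\hat\pi_k)/\bar w\big)^{\theta(1-\xi_k)}}{A(\hat\pi_k)} .$$
4. Flag if and only if some compatible pair has $W\ge2J/\alpha$.

## 5 Audit Sample Complexity

We state the boundary first and then evaluate it. All proofs are in the supplement.

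**Definition 1 (Audit index).** Let $p,g$ be densities of $P,Q_\epsilon$ with respect to a measure $\nu$. For real $n,m>0$, set
$$h_\rho=(\bar wp^\theta+wg^\theta)^{1/\theta},\qquad E_\rho(n,m)=N\Big(1-\int h_\rho\,d\nu\Big),$$
$$\mathcal I(n,m)=\sup_{\rho>0}\frac{E_\rho(n,m)}{b+\rho a}.$$

The supremum is attained because $E_\rho$ is continuous, lies in $[0,N]$, and vanishes as $\rho\to0$. The index is homogeneous: $\mathcal I(cn,cm)=c\,\mathcal I(n,m)$.

### 5.1 The boundary

**Theorem 1 (Joint budget).** *There is a universal constant $C$ with the following property. Let $\alpha,\delta\in(0,1/4]$ and $0<t\le1/2$, and put*
$$\Delta=C\big(\sqrt t+L^{-1/5}\big).$$

*(a) If a valid audit with budgets $(n,m)$ detects $(P,R,\epsilon)$, then $\mathcal I(n,m)\ge1/(1+\Delta)$.*

*(b) If a profile $q$ has $\mathcal I(n,m)\ge1+\Delta$, then Algorithm 1 is valid and flags every $(q,\epsilon)$-gateway with probability at least $1-\delta$.*

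Given the other parameters, $\mathcal I$ and $t$ depend on $(P,R)$ only through the $P$-law of $dR/dP$. With the likelihood-ratio score, the two parts therefore match for every individual pair. Applying (a) to the canonical pair shows that they also match over the class of all $(q,\epsilon)$-gateways.

By homogeneity, for any ratio $n/m$, solving $\mathcal I=1$ gives the optimal budgets within a factor $1+\Delta$, up to rounding. This factor is universally bounded and tends to one as $t,\alpha,\delta\to0$.

### 5.2 Evaluating the index

**Theorem 2 (Closed form).** *For every $(P,R)$ and every $\epsilon\le1/2$,*
$$\mathcal I(n,m)\asymp\int|g-p|\,\min\left\{\frac mb,\ \frac{m\log(1+n/m)}{a},\ \frac{nm}{n+m}\cdot\frac{|\log(g/p)|}{a+b}\right\}d\nu .$$

**Corollary 1 (Tail regimes).** *Let $\epsilon\le1/2$. The following hold uniformly in $n,m,\alpha,\delta$.*

*(a) Separating tail. If $q(u)=q_0+(1-q_0)u$ with $q_0>0$, then $t=\epsilon q_0$ and*
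$$\mathcal I=(1+O(t))\sup_{\rho>0}\frac{mt(1-w^\rho)}{b+\rho a}\ \asymp\ mt\min\Big\{\frac1b,\frac{\log(1+n/m)}a\Big\}.$$
*With $\mu=mt$ and $k=a/\log(1+n/m)$, the supremum is at least one exactly when $\mu>k$ and $\mu-k-k\log(\mu/k)\ge b$.*

*(b) Light tail. If $(P,R)$ is fixed with $0<\chi^2(R\|P)<\infty$, then as $\epsilon\to0$,*
$$\mathcal I=(1+o(1))\,\frac{nm}{n+m}\cdot\frac{\epsilon^2\chi^2(R\|P)}{2(\sqrt a+\sqrt b)^2}.$$

*(c) Power tail. Suppose $q(u)\sim cu^\kappa$ as $u\to0$, with $c>0$. For small $\epsilon$, with constants depending only on $q$,*
$$\mathcal I\asymp\frac{\min(n,m)}{a+b}\times\begin{cases}\epsilon^{1/(1-\kappa)},&0<\kappa<1/2,\\ \epsilon^2\log(1/\epsilon),&\kappa=1/2,\\ \epsilon^2,&1/2<\kappa<1.\end{cases}$$

**Budget consequences.** With a separating tail, $n=m=O((a+b)/t)$ suffices, and $n\gtrsim a/t$ is necessary. The reference cost is thus logarithmic in $1/\alpha$, whereas certifying the any-tell rule costs order $m/\alpha$.

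The separate necessary conditions $n\gtrsim a/t$ and $m\gtrsim b/t$ are not jointly sufficient. Keeping the IRIS budget $m=O(b/t)$ forces $\log(1+n/m)=\Omega(a/b)$, so the reference must then grow exponentially in $a/b$.

With a power tail and $\kappa<1/2$, the any-tell budget of Zhang, Zhang, and Qin is of order $(b/(\epsilon\alpha^\kappa))^{1/(1-\kappa)}$. The optimum is $(a+b)\epsilon^{-1/(1-\kappa)}$, and a reference of that size suffices.

**Reusing a reference.** Validity averages over the reference sample. To freeze one sample across many audits, run the audit at level $\alpha^2$, which lowers the index by a factor of at most two. By Markov's inequality, the conditional false-positive rate is then at most $\alpha$ with probability at least $1-\alpha$ over the reference.

## 6 Conclusion

One index determines the reference and suspect budgets of a dilution audit, and a rank test attains it to first order under adaptive routing. At fixed error levels, the result gives the budgets only up to universal constants. We have not optimized those constants, the exponent $1/5$, or the search over envelopes. Power requires a correct lower profile, while validity holds for any profile.

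# Supplementary Material

## S1 Proofs

### S1.1 Three lemmas

On two copies of the response space, one for each source, define the intensities
$$\lambda_1=(np,\,mg),\qquad \lambda_0=(nh_\rho,\,mh_\rho),\qquad \lambda=\lambda_1^\theta\lambda_0^{1-\theta}.$$
For $j=0,1$, let
$$D_j=\int\Big(\lambda\log\frac{\lambda}{\lambda_j}-\lambda+\lambda_j\Big),\qquad V_j=\int\lambda\log^2\frac{\lambda}{\lambda_j}.$$
The integrand of $D_j$ is nonnegative.

**Lemma 1 (Tilting).**

1. $\partial_\rho E_\rho=D_0$ and $E_\rho=D_1+\rho D_0$.
2. $V_0\le2D_0+2D_1/\rho^2$ and $V_1=\rho^2V_0$.
3. $\mathcal I\le t\min(n,m)/L$.
4. $E_{b/a}/(2b)\le\mathcal I\le E_{b/a}/b$.

*Proof.* Write $h=h_\rho$ and discard the set where $p=g=0$.

(1) Put $\sigma=wg^\theta/h^\theta$. Then $\lambda=(Nh\bar\sigma,Nh\sigma)$, so $\lambda$ and $\lambda_0$ both have mass $N\int h$. Hence $D_0=N\int h\,\mathrm{kl}(\sigma\|w)$, where $\mathrm{kl}$ is binary relative entropy.

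Differentiating $\log h=(1+\rho)\log(\bar wp^\theta+wg^\theta)$ gives
$$\partial_\rho\log h=\theta\log h-\theta(\bar\sigma\log p+\sigma\log g)=-\mathrm{kl}(\sigma\|w).$$
This is bounded for fixed $w$, and $h\le\bar wp+wg$, so we may differentiate under the integral. The first identity follows. Where $\lambda>0$,
$$\log(\lambda/\lambda_1)=-\rho\log(\lambda/\lambda_0).\tag{1}$$
The logarithms therefore cancel in $D_1+\rho D_0$, leaving $N-N\int h$.

(2) On $(0,1]$ we have $x\log^2x\le2(x\log x-x+1)$, because the right side minus the left vanishes at $1$ and has derivative $-\log^2x$. Apply this with $x=\lambda/\lambda_0$ where $\lambda\le\lambda_0$. Elsewhere (1) gives $\lambda<\lambda_1$, and we apply it with $x=\lambda/\lambda_1$. This proves the bound on $V_0$. The identity for $V_1$ is immediate from (1).

(3) The tangent to the convex function $x^{1/\theta}$ at $p^\theta$ gives $h\ge p+(w/\theta)(p^{1-\theta}g^\theta-p)$. Since $\int p^{1-\theta}g^\theta\ge\int\min(p,g)=1-t$, we get $E_\rho\le(1+\rho)mt$. The same holds with $n$ by symmetry. Finally, $b+\rho a\ge(1+\rho)L$.

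(4) By part 1, $E_\rho$ is nondecreasing and $E_\rho/\rho$ is nonincreasing. Thus $E_\rho\le\max(1,\rho a/b)E_{b/a}$, which gives the upper bound. For the lower bound take $\rho=b/a$. ∎

**Lemma 2 (Poisson counts).** *Let $0<t\le1/2$, $\Lambda=e^{10\sqrt t}$, $k\ge L/(3t)$, and $\mu\ge(1-t)\Lambda k$. Then*
$$\mathbb P(\mathrm{Poi}(k/\Lambda)>k)\le e^{-3L},\qquad \mathbb P(\mathrm{Poi}(\mu)<k)\le e^{-3L}.$$

*Proof.* The Chernoff exponent of $\mathrm{Poi}(ke^y)$ at $k$ is $k(e^y-1-y)$. For $y=-10\sqrt t$, we have $e^y-1-y\ge y^2/(2+|y|)\ge10t$. In the second case $1-t\ge4^{-t}$ gives $y\ge9\sqrt t$, so $e^y-1-y\ge40t$. ∎

For $L\ge\log4$, two such events have total probability at most $\max(\alpha,\delta)/8$. Returning the default on them adds at most this amount to the error with the larger target, and nothing to the other.

**Lemma 3 (Envelopes).** *Let $L\ge16$, let $\eta,d,M$ be as in Section 4.1, and put $\beta=(1+\eta)/(1-\eta)$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process. With probability at least $1-2e^{-2b}$, some envelope satisfies*
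$$\Gamma_k\le v_k\le\beta\Gamma_{k+d}+d\qquad\text{for all }k\ge1.$$

*Proof.* The averages $\Gamma_k/k$ form a reverse martingale. By Doob's inequality, the Chernoff bounds at $k=Md$ hold simultaneously for all $k\ge Md$. The two rates are $\eta-\log(1+\eta)$ and $-\eta-\log(1-\eta)$. Both are at least $\eta^2/3$, since $\eta\le1/2$. As $Md\ge6b/\eta^2$, with probability at least $1-2e^{-2b}$,
$$|\Gamma_k-k|\le\eta k\qquad\text{for all }k\ge Md.$$

On this event take $z_j=\lceil\Gamma_{jd}/d\rceil\le2M$. For $k\le Md$ we have $\Gamma_k\le v_k\le\Gamma_{k+d}+d$. For $k>Md$ we have $\Gamma_k\le(1+\eta)k\le v_k\le\max(\Gamma_{Md}+d,\beta\Gamma_k)$. ∎

### S1.2 Proof of Theorem 1(a) (lower bound)

Suppose a valid audit detects $(P,R,\epsilon)$. Set $\eta=L^{-1/4}<1$ and $\Lambda=e^{10\sqrt t}$.

**Step 1 (both samples are large).** Compare the alternative with the nulls $P^{\otimes N}$ and $Q_\epsilon^{\otimes N}$. Since $1-\mathrm{TV}(P^{\otimes k},Q_\epsilon^{\otimes k})\ge(1-t)^k$,
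$$2e^{-L}\ge\alpha+\delta\ge(1-t)^{\min(n,m)}\ge4^{-t\min(n,m)}.$$
Using $L\ge\log4$, we obtain $\min(n,m)\ge L/(3t)$.

In Steps 2–4, all intensities and the quantities $E_\rho,D_j,V_j$ are evaluated at $(\Lambda n,\Lambda m)$. Put $I=\mathcal I(\Lambda n,\Lambda m)$. Since $\Lambda\le1+C\sqrt t$, we may assume $I\le1$.

**Step 2 (choosing the tilt).** Let $\rho$ maximize $E_\rho/(b+\rho a)$ over the interval $[\eta b/a,\ b/(\eta a)]$, and let $r\le I$ be the maximum. By Lemma 1, the derivative of this ratio at $\rho$ has the sign of $D_0-ra$, and
$$D_1-rb=-\rho(D_0-ra).$$
There are three cases.

- At an interior maximum, $D_0=ra$ and $D_1=rb$.
- At the left endpoint, $D_0\le ra$ and $D_1\le E_\rho=(1+\eta)rb$.
- At the right endpoint, $D_1\le rb$ and $D_0\le E_\rho/\rho=(1+\eta)ra$.

In every case,
$$D_0\le(1+\eta)Ia,\qquad D_1\le(1+\eta)Ib.\tag{2}$$
Lemma 1(2), the range of $\rho$, and $L=\eta^{-4}$ now give
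$$V_0\le4a+\frac{4a^2}{\eta^2b}\le8\eta^2a^2,\qquad V_1\le4b+\frac{4b^2}{\eta^2a}\le8\eta^2b^2.\tag{3}$$

**Step 3 (a test between Poisson processes).** Let $\mathbb P_0,\mathbb P_1,\mathbb T$ be the laws of Poisson processes with intensities $\lambda_0,\lambda_1,\lambda$. Given a realization, select $n$ reference points and $m$ suspect points at random, in random order, and run the audit. If there are too few points, return the default.

Under $\mathbb P_0$, the selected points are i.i.d. with density proportional to $h_\rho$, so validity applies. Under $\mathbb P_1$, they follow the alternative. Since $\int h_\rho\ge\int\min(p,g)=1-t$, Lemma 2 applies under both laws. The resulting test has errors at most $2\alpha$ and $2\delta$.

**Step 4 (change of measure).** Under $\mathbb T$, the log-likelihood ratio
$$X_j=\log\frac{d\mathbb T}{d\mathbb P_j}=\sum_{\text{points}}\log\frac{\lambda}{\lambda_j}-\int(\lambda-\lambda_j)$$
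has mean $D_j$ and variance $V_j$. By Chebyshev's inequality, $X_j\le D_j+2\sqrt{V_j}$ holds for both $j$ with $\mathbb T$-probability at least $1/2$. Splitting this event according to the test's decision gives
$$\tfrac12\le2\alpha\,e^{D_0+2\sqrt{V_0}}+2\delta\,e^{D_1+2\sqrt{V_1}}.$$
One summand is at least $1/4$. In either case, (2) and (3) imply
$$(1+\eta)I\ge1-6\eta-\frac{\log8}{L}.$$
Since $I=\Lambda\,\mathcal I(n,m)$, this proves (a) whenever $L\ge L_1$, for a universal constant $L_1$.

**Step 5 (moderate errors).** If $L<L_1$, let $k=\lceil L_1\rceil$ and take the majority vote of $10k$ independent audits. For $x\le1/4$ we have $4x(1-x)\le x^{1/5}$. The Chernoff bound therefore shows that the vote has errors at most $\alpha^k$ and $\delta^k$.

The case already proved applies to the vote, whose index is $10\,\mathcal I(n,m)$. Hence $\mathcal I(n,m)$ is at least a positive universal constant. Enlarging $C$ completes the proof. ∎

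### S1.3 Proof of Theorem 1(b) (rank audit)

When $L<16$, the replacement in Section 4.1 makes $L\ge16$ and divides the index by $12$. This is absorbed by enlarging $C$, so assume $L\ge16$.

By Lemma 1(3), $\min(n,m)\ge L/t$, so Lemma 2 controls the default in line 1. It suffices to obtain errors $\alpha/2$ and $\delta/2$ when the Poisson counts are not capped.

**Step 1 (validity).** Under any common response law, given $K$, the sorted labels are i.i.d. Bernoulli$(w)$. The set of compatible pairs depends only on $K$, and each $W$ has conditional mean one. Markov's inequality and a union bound give false-positive probability at most $\alpha/2$.

**Step 2 (reduction to the canonical pair).** Each sequence $\hat\pi$ is nonincreasing and takes values in $[0,1]$. Thus
$$\hat\pi_k(1-\hat\pi_{k+1})\ge(1-\hat\pi_k)\hat\pi_{k+1},$$
and changing adjacent labels $(0,1)$ to $(1,0)$ cannot decrease $W$.

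Sorting by increasing $U$ gives the same labels as line 2 almost surely, because reference values of $U$ are continuous and independent of the suspect values. Lowering a suspect value of $U$ therefore cannot remove a flag.

Under a $(q,\epsilon)$-gateway, the $i$th suspect value has conditional distribution function $F_i\ge G$, since $q(u)\ge u$. Generate these values as $F_i^{-1}(Z_i)$, with $Z_i$ independent and uniform. They are at most the values $G^{-1}(Z_i)$, which are i.i.d. with law $G$. Hence, for every pair of counts, the miss probability is largest for the canonical pair with independent routing at rate $\epsilon$. We now work in that model.

**Step 3 (positions and labels).** Map each $u>0$ to $n'u+m'G(u)$. Spread the suspect points at $u=0$ independently and uniformly over $[0,m'G(0)]$. The label sequence is unchanged.

By the mapping and marking theorems, the pooled positions $T_1<\dots<T_K$ form a unit-rate Poisson process on $[0,N']$. Given the positions, the labels are independent Bernoulli$(\pi(T_k))$.

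Put $B=A^{1+\rho}$. The function $A$ is concave with maximum $A(w)=1$, so $B$ increases on $[0,w]$ and decreases on $[w,1]$. Substitution gives
$$(\bar wp+wg)\,B\Big(\frac{wg}{\bar wp+wg}\Big)=h_\rho .$$
The pooled intensity is $N'(\bar wp+wg)$, and therefore
$$E_\rho(n',m')=\int_0^{N'}\big(1-B(\pi(x))\big)\,dx=E^++E^-,\qquad E^\pm:=\int_0^\infty\big(1-B(\pi^\pm(x))\big)\,dx.\tag{4}$$

Read the points of $[0,x_0]$ from the left and those of $[x_0,N']$ from the right. Extend each process independently to $[0,\infty)$. This gives independent unit-rate processes $\Gamma^+$ and $\Gamma^-$.

Let $\mathcal G$ be the event that both have envelopes $v^\pm$ as in Lemma 3, and choose these by a fixed rule. The event and the choice do not involve the labels, and $\mathbb P(\mathcal G^c)\le4e^{-2b}\le\delta/4$.

**Step 4 (conditional miss probability).** Work on $\mathcal G$. If $T_k<x_0$, then $v_k^+\ge\Gamma_k^+=T_k$, while $v^-_{K+1-k}\ge\Gamma^-_{K+1-k}>N'-x_0$. Thus $\pi^-(v^-_{K+1-k})=w$ and $w\le\hat\pi_k\le\pi(T_k)$. The case $T_k>x_0$ is symmetric. The pair is therefore compatible, and each $\hat\pi_k$ lies between $w$ and $\pi(T_k)$.

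Let $W_k$ be the $k$th factor of $W$ and put $x=\pi(T_k)$. Since $\rho\theta=1-\theta$,
$$\mathbb E[W_k^{-\rho}\mid\Gamma^\pm]=A(\hat\pi_k)^\rho\left[x\Big(\frac w{\hat\pi_k}\Big)^{1-\theta}+\bar x\Big(\frac{\bar w}{1-\hat\pi_k}\Big)^{1-\theta}\right]\le B(\hat\pi_k).$$
Indeed, the bracket is affine in $x$, equals $A(\hat\pi_k)$ at $x=\hat\pi_k$, and does not increase as $x$ moves from $\hat\pi_k$ away from $w$. If $\hat\pi_k\in\{0,1\}$, then $x=\hat\pi_k$ and the term of probability zero is omitted.

Apply Markov's inequality to $W^{-\rho}$. On $\mathcal G$, the conditional miss probability is at most
$$(2J/\alpha)^\rho\prod_{k\ge1}B(\pi^+(v_k^+))\prod_{k\ge1}B(\pi^-(v_k^-)),\tag{5}$$
where all the added factors equal $B(w)=1$.

**Step 5 (averaging over positions).** Define $f^\pm=\max(\eta,B\circ\pi^\pm)$. These functions are nondecreasing, take values in $[\eta,1]$, and satisfy $1-f^\pm\ge(1-\eta)(1-B\circ\pi^\pm)$. On $\mathcal G$,
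$$\prod_{k\ge1}B(\pi^\pm(v_k^\pm))\le\prod_{k\ge1}f^\pm(\beta\Gamma^\pm_{k+d}+d)\le\eta^{-d}\prod_{k\ge1}f^\pm(\beta\Gamma^\pm_k+d).$$
A unit-rate Poisson process satisfies $\mathbb E\prod_k\varphi(\Gamma_k)=\exp(-\int(1-\varphi))$ for $0\le\varphi\le1$. The last expression therefore has expectation
$$\eta^{-d}\exp\Big(-\frac1\beta\int_d^\infty(1-f^\pm)\Big)\le(e/\eta)^d\exp\Big(-\frac{1-\eta}{\beta}E^\pm\Big).$$
Combining this with (4), (5), and the independence of $\Gamma^+$ and $\Gamma^-$ gives
$$\mathbb P(\text{miss})\le\frac\delta4+\exp\Big\{\rho\big(a+\log(2J)\big)+2d\log\frac e\eta-\frac{1-\eta}{\beta}E_\rho(n',m')\Big\}.\tag{6}$$

**Step 6 (collecting terms).** We have $\log(2J)\le30\eta^{-3}\le30\eta a$, $d\le2\eta b$, and $\log4\le\eta b$. By the choice of $\rho$,
$$E_\rho(n',m')=(b+\rho a)\,\mathcal I(n,m)/\Lambda .$$
The exponent in (6) is thus at most $-b-\log4$ once
$$\mathcal I(n,m)\ge\Lambda\big(1+C\eta\log(e/\eta)\big).$$
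Since $\Lambda-1\lesssim\sqrt t$ and $\eta\log(e/\eta)\lesssim L^{-1/5}$, this follows from the hypothesis. The miss probability is then at most $\delta/2$. ∎

### S1.4 Proof of Theorem 2 (closed form)

Let $\psi(y)=\bar w+wy-(\bar w+wy^\theta)^{1/\theta}$. Then $E_\rho=N\int p\,\psi(g/p)\,d\nu$, where the integrand is $wg(1-w^\rho)$ on $\{p=0\}$. We have $\psi(1)=0$ and
$$\psi'(y)=w\big[1-(w+\bar wy^{-\theta})^\rho\big].\tag{7}$$
We claim that, for $y\ge1/2$,
$$\psi(y)\asymp w\,|y-1|\min\big\{1,\ \rho\log(1/w),\ \bar w(1-\theta)|\log y|\big\}.\tag{8}$$

**Step 1 ($y\ge1$).** The function $z(v)=-\log(w+\bar we^{-v})$ is increasing and concave, with $z(0)=0$. It satisfies $z(v)\le\min\{\bar wv,\log(1/w)\}$.

Put $v_*=\log(1/w)/\bar w\ge\max\{1,\log(1/w)\}$. If $w\le1/4$, then $z(v_*)\ge\log(1/(2w))$. If $w>1/4$, then $z(v_*)\ge\bar w(1-e^{-1})$. In both cases $z(v_*)\ge\frac13\log(1/w)$. Concavity and monotonicity give $z(v)\asymp\min\{\bar wv,\log(1/w)\}$.

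By (7), $\psi'(y)=w(1-e^{-\rho z(\theta\log y)})$, which is comparable to $w$ times the minimum in (8). That minimum is nondecreasing and concave in $y$, and vanishes at $1$. Integrating from $1$ to $y$ proves (8).

**Step 2 ($1/2\le y\le1$).** Here $\rho\log(w+\bar wy^{-\theta})\asymp\bar w(1-\theta)|\log y|\le\log2$. Hence $|\psi'(y)|\asymp w\bar w(1-\theta)|\log y|$. The third term in (8) is the smallest, because
$$\bar w(1-\theta)\le\min\{1,\rho\log(1/w)\}.\tag{9}$$
Integration again gives (8).

**Step 3 (conclusion).** Since $\epsilon\le1/2$, we have $g\ge p/2$, so (8) applies wherever $p>0$. On $\{p=0\}$, use $1-w^\rho\asymp\min\{1,\rho\log(1/w)\}$. Now take $\rho=b/a$, so that $1-\theta=b/(a+b)$, and apply Lemma 1(4). ∎

### S1.5 Proof of Corollary 1 (tail regimes)

**(a)** Here $E_\rho=mt(1-w^\rho)+N\psi(1-t)$. By (8) and (9), the second term is at most $Ct$ times the first. This proves the first formula, and Lemma 1(4) gives the second.

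The supremum is at least one exactly when $\mu(1-w^\rho)-\rho a\ge b$ for some $\rho>0$. If $\mu\le k$, the left side is never positive. If $\mu>k$, it is largest at $w^\rho=k/\mu$, where it equals $\mu-k-k\log(\mu/k)$.

**(b)** Differentiating (7) gives
$$\psi''(y)=w\bar w(1-\theta)\,y^{-\theta-1}(w+\bar wy^{-\theta})^{\rho-1}.$$
The last factor lies between $1$ and $y^{-\theta(\rho-1)}$, and $|\theta(\rho-1)|\le1$. Therefore
$$\frac{\psi(y)}{w\bar w(1-\theta)(y-1)^2}\to\frac12\qquad(y\to1),$$
uniformly in $w$ and $\rho$. By (8), this ratio is universally bounded on $y\ge1/2$. Dominated convergence with $y=1+\epsilon(dR/dP-1)$ yields, uniformly in $w$ and $\rho$,
$$E_\rho=(1+o(1))\,\frac{nm}{n+m}\cdot\frac{\rho}{2(1+\rho)}\,\epsilon^2\chi^2(R\|P).$$
Finally, $\sup_{\rho>0}\rho/((1+\rho)(b+\rho a))=(\sqrt a+\sqrt b)^{-2}$.

**(c)** Put $H=nm/(N(a+b))$ and $x=\epsilon(q'(u)-1)$. Both $m/b$ and $m\log(1+n/m)/a$ are at least $H$. The integrand in Theorem 2, divided by $H$, thus lies between $|x|\min\{1,|\log(1+x)|\}$ and $|x\log(1+x)|$.

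Since $q'$ is monotone, the monotone density theorem gives $q'(u)\sim c\kappa u^{\kappa-1}$. Split the integral at $u_\epsilon=\epsilon^{1/(1-\kappa)}$.

Below $u_\epsilon$ we have $x\asymp(u/u_\epsilon)^{\kappa-1}$, and both bounds integrate to order $u_\epsilon$. Above $u_\epsilon$ we have $-1/2\le x\lesssim1$, and both bounds are of order $x^2$. Their integrals are then of order $u_\epsilon$, $\epsilon^2\log(1/\epsilon)$, or $\epsilon^2$, according as $\kappa<1/2$, $\kappa=1/2$, or $\kappa>1/2$. Adding the two ranges and using $H\asymp\min(n,m)/(a+b)$ proves the claim. ∎
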